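# Convergence of multi-objective and multi-modal evolutionary algorithms from a single invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

An elitist evolutionary algorithm keeps its undominated points and adds random ones. The paper [S] gives axioms under which the surviving points accumulate exactly on the optimal set. It has two proofs:

- one for partial orders, as in multi-objective optimization (MOO);
- one for non-transitive relations, as in multi-modal (MMO) and multi-objective multi-modal optimization (MOMMO).

We replace both by one short proof, based on the fact that the survivors never leave an upper set once they have entered it. We make explicit two conditions on which the earlier proofs rely: populations contain no dominance cycle, and the stability axiom applies to the points actually generated. Examples show that neither can be dropped.

For Pareto dominance and a sampling law with a density, we also obtain the orders of convergence of [S] without VC-theory.

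## 1 Introduction

In MOO, MMO and MOMMO one looks for all the undominated points of a relation. The main result of [S] (its Theorems 1 and 4) states that an elitist algorithm with random diversification finds all of them and, in the limit, nothing else.

Below, we:

- prove one theorem containing both cases, for acyclic populations and under the regularity and stability axioms of Section 4;
- deduce Corollaries 2, 3 and 5 of [S], and convergence in Hausdorff distance;
- derive convergence rates from a union bound, for Pareto dominance and a law with a density.

The convergence proof consists of Lemma 1 and the two steps of Theorem 2, and it uses no outside result.

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 contains the proofs (5.1: convergence; 5.2: counterexamples; 5.3: rates). Section 6 sums up.

## 2 State of the art

For a single objective, convergence of elitist random search is classical ([Solis and Wets, 1981]): the search enters each superlevel set of positive mass and stays there. We carry this idea over to upper sets, a standard notion of order theory ([Nachbin, 1965]).

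Finite search spaces with partially ordered fitness are treated in [Rudolph, 1998] and [Rudolph and Agapie, 2000]. Continuous problems are treated, for particular archiving rules, in [Schütze et al., 2008]. That paper uses a close relative of our Lemma 1: every point seen is approximately dominated by a member of the archive.

For the axiomatic theorem, the only proofs we know are those of [S]. They are elementary, but they treat four inclusions separately, two for each kind of relation. They follow points through successive replacements, and for partial orders they also compare the fronts of different generations. Here one invariant gives one inclusion for all relations at once, and the other inclusion follows from it. That last deduction, our Step 2, shortens the end of the proof of Theorem 4 in [S].

The rates in [S] rest on a VC-inequality. We use instead the compression argument of [Littlestone and Warmuth, 1986], with the description of maximal empty orthants found in [Fill and Naiman, 2019]. Neither idea is new. For fronts made of sample points, [Calafiore, 2026] gives an exact law of the undominated mass in terms of the distributions of the front size.

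## 3 Notations

Let $P$ be a probability law on a compact set $X\subset[0,1]^D$; in [S], $X$ is the whole cube. The Euclidean distance is $d$, and $B(x,r)$ is an open ball of $X$.

Strict dominance is an irreflexive relation $\succ$ on $X$. It stands for both the α-dominance and the β-dominance of [S]. For sets, $A\succ B$ means that each point of $A$ dominates each point of $B$. We write $a\gg b$ if there is a chain $a\succ\dots\succ b$ with at least one link. A *cycle* is a chain from a point to itself.

A set $U\subset X$ is an **upper set** if $a\succ b$ and $b\in U$ imply $a\in U$.

The points of $A$ dominated by no point of $A$ form the set $PF(A)$. The target is $PF=PF(\operatorname{support}P)$. By definition of the support, every ball centred on $PF$ has positive mass; this is H2 in [S].

## 4 Evolutionary algorithm and hypotheses

The algorithm produces finite random populations $P_n\subset X$, with fronts $PF_n=PF(P_n)$. A point is *generated* if it belongs to some $P_n$. We require only the following, both true of the algorithm of [S].

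**H0:** $PF_n\subset P_{n+1}$ for all $n$.

**H1:** the generated points include an infinite sequence $\xi_1,\xi_2,\dots$ of independent draws with law $P$.

The *accumulation* $\mathrm{acc}$ is the set of points each of whose neighbourhoods meets infinitely many $PF_n$.

**Axioms on the dominance**

**H3 (regularity):** for each $y\in X\setminus PF$ there are $x\in PF$ and $r>0$ with $B(x,r)\succ B(y,r)$.

**H4\* (stability):** for each $x\in PF$ and $\varepsilon>0$ there is $\delta>0$ such that, for each fixed $y\in B(x,\delta)$, almost surely every generated point $z\gg y$ lies in $B(x,\varepsilon)$.

**A (acyclicity):** almost surely, no population contains a cycle.

H3 is the axiom of [S]. The two cases of that paper enter as follows.

- **α-dominance.** Here $\succ$ is a strict partial order, so A holds and $\gg$ is $\succ$. Axiom H4 of [S] is H4\* with a point of law $P$ in place of the generated points, and the proof in [S] applies it to all generated points. H4 implies H4\* whenever these points almost surely avoid each fixed $P$-null set, however they depend on each other. If H4 holds with no exceptional null set, H4\* holds for arbitrary offspring.
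- **β-dominance.** Axiom H4β of [S] requires *every* chain ending close enough to $x$ to start close to $x$. It implies H4\* for arbitrary offspring. The proof in [S] also asserts that a discarded point can be reached by a chain from each later front (Step 1, item 4). Axiom A is what justifies this. We use A only for Lemma 1, which follows equally from that assertion, so no case covered by the argument of [S] is lost.

## 5 Proofs

### 5.1 Convergence (MOO, MMO and MOMMO)

**Lemma 1 (the invariant):** Assume H0 and A. Almost surely, whenever $P_k$ meets an upper set $U$, so does $PF_n$ for every $n\ge k$.

**Proof:** The finite set $P_k\cap U$ has no cycle, so one of its points is undominated within it. No point outside $U$ dominates that point either. It therefore lies in $PF_k\subset P_{k+1}$, and we conclude by induction. ∎

**Theorem 2 (convergence):** Assume H0, H1, H3, H4\* and A. Then almost surely
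$$\mathrm{acc}=PF=\{x:\ d(x,PF_n)\to0\}.$$

**Proof:**

*Step 1: the fronts approach every point of $PF$.* Fix $x\in PF$ and $\varepsilon>0$, and take $\delta\le\varepsilon$ from H4\*.

If $B(x,\delta)$ is an upper set, call it $U$. Otherwise fix $a\succ y$ with $y\in B(x,\delta)$, and let $U$ be the upper set $\{z: z\gg y\}$. The points $a$ and $y$ cannot both lie in $PF$, so H3, applied to one of them, puts a ball centred on $PF$ inside $U$.

In both cases $U$ contains a ball of positive mass, so almost surely some $\xi_i$ falls in $U$. By Lemma 1, $PF_n$ meets $U$ for all large $n$. Almost surely all generated points of $U$ lie in $B(x,\varepsilon)$, so $d(x,PF_n)<\varepsilon$ for all large $n$.

Apply this to all rational $\varepsilon>0$ and all $x$ in a countable dense subset of $PF$. By the triangle inequality, almost surely $d(x,PF_n)\to0$ for every $x\in PF$.

*Step 2: they accumulate nowhere else.* For $y\in X\setminus PF$, H3 gives $B(x,r)\succ B(y,r)$ with $x\in PF$. For large $n$, $PF_n$ meets the first ball by Step 1, and therefore misses the second. ∎

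**Corollary 3 (uniform convergence):** Under the same hypotheses, $PF_n\to PF$ in Hausdorff distance almost surely.

**Proof:** The set $PF=\mathrm{acc}$ is compact. Cover it by finitely many $\varepsilon$-balls centred on it. For large $n$, $PF_n$ meets all of them. The compact set $\{y\in X: d(y,PF)\ge\varepsilon\}$ contains no point of $\mathrm{acc}$, so it meets only finitely many $PF_n$. ∎

**Interpretation:** Near each optimum there is a region that sampling must enter and that selection cannot empty. Transitivity plays no part in this, so MOO needs no separate proof.

### 5.2 The two implicit conditions cannot be dropped

In both examples $X=[0,1]$ and $P$ is uniform.

**Cycles.** Give level $k$ to the points of $(2^{-k-1},2^{-k}]$, and level $\infty$ to $0$. Let $a\succ b$ when $a\ne b$ and the level of $a$ is at least that of $b$. Then $PF=\{0\}$, and H3 holds with $r=y/2$. H4β holds because each $[0,2^{-k}]$ is an upper set.

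Add one draw per generation. When the front is $\{a\}$, the next draw of at least the same level either has equal level and empties the front, or replaces $a$. Each outcome has probability $1/2$. So the front is emptied infinitely often, and each time it restarts from a fresh uniform point. Hence $\mathrm{acc}=[0,1]$ almost surely.

**Offspring in a null set.** Let $a\succ b$ when $|a-\frac12|>|b-\frac12|$ and at least one of the following holds:

- $a$ and $b$ are on the same side of $\frac12$;
- $b\in[\frac14,\frac34]$;
- $a=1$.

This relation is transitive. Indeed, if $a\succ b\succ c$ and $c\notin[\frac14,\frac34]$, then $b$ is on the side of $c$, and $a$ is on that side too or equals $1$.

Here $PF=\{0,1\}$, and H3 holds with $x$ an endpoint nearest to $y$. A point $y<\frac14$ can be dominated only from $[0,y)\cup\{1\}$, and a point $y>\frac34$ only from $(y,1]$. So H4 holds for a point of law $P$. Yet if we put $1$ in $P_1$ and otherwise add only draws, then almost surely $PF_n=\{1\}$ for all $n\ge 1$.

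### 5.3 Convergence rates: Pareto dominance

In this section $X=[0,1]^D$, the law $P$ has a density, and $a\succ b$ means $a\ge b$ coordinatewise with $a\neq b$. We assume H0 and H1, but neither H3 nor H4\*.

Fix $m$ and $0<\varepsilon<1$. "Draws" now means $\xi_1,\dots,\xi_m$, and $n$ is a generation by which all of them have appeared. The two criteria of [S] are
$$L=\max_{y\in PF_n}P\{z:z\succ y\},\qquad L'=P\Big(X\setminus\bigcup_{y\in PF_n}[0,y]\Big),$$
where $[0,y]=\{z\in X:z\le y\}$.

Lemma 1, applied to $\{z:z\ge\xi_i\}$, shows that the boxes $[0,y]$ with $y\in PF_n$ cover the draws. In particular, no draw dominates a point of $PF_n$.

**Lemma 4 (compression):** Consider $K$ random sets, each a measurable function of at most $k\le m$ draws with prescribed indices. The probability that one of them has mass at least $\varepsilon$ and contains no draw is at most $K(1-\varepsilon)^{m-k}$.

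**Proof:** Condition on the draws defining one set. If its mass is at least $\varepsilon$, the other draws all miss it with probability at most $(1-\varepsilon)^{m-k}$. Sum over the sets. ∎

**Theorem 5 (quality of each point):** If $m\ge D$, then
$$\Pr(L\ge\varepsilon)\le\binom{m+D}{D}(1-\varepsilon)^{m-D}.$$

**Proof:** Let $y\in PF_n$ attain $L$. The orthant $O(y)=\{z: z_j>y_j\text{ for all }j\}$ has mass $L$ and contains no draw.

For $j=1,\dots,D$ in turn, lower $y_j$ as far as possible in $[0,1]$ while keeping $O(y)$ free of draws. If a draw stops the move, call it $b^j$; it satisfies $b^j_j=y_j$ and $b^j_i>y_i$ for $i\ne j$. Otherwise $y_j$ reaches $0$, and we let $b^j$ be the dummy point whose $j$th coordinate is $0$ and whose other coordinates are $1$.

Later moves preserve these relations. So the final $y$ is the coordinatewise minimum of $b^1,\dots,b^D$, which are $D$ distinct members of the list of $m$ draws and $D$ dummies. Apply Lemma 4 to the $\binom{m+D}{D}$ orthants defined by such minima. ∎

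**Theorem 6 (quality of the whole front):** Let $M\ge1$ be an integer with $DM\le m$. Then $\Pr(|PF_n|\le M,\ L'\ge\varepsilon)$ is at most

- **(a)** $\binom mM(1-\varepsilon)^{m-M}$ if the front consists of draws, as in random search;
- **(b)** $m^{DM}(1-\varepsilon)^{m-DM}$ for arbitrary offspring.

**Proof:** (a) Complete $PF_n$ to a set of $M$ draws. This leaves the union of boxes unchanged. Apply Lemma 4 to the complements of the $\binom mM$ such unions.

(b) Discard the boxes containing no draw. Lower the corner of each other box to the coordinatewise maximum of the draws it contains, and repeat a box if needed to have $M$ of them. The complement of their union has mass at least $L'$ and contains no draw. It is specified by $DM$ indices, one for each coordinate of each corner. Apply Lemma 4. ∎

**Interpretation:** At fixed confidence, $L=O(D\log m/m)$, and $L'=O(DM\log m/m)$ on the event $|PF_n|\le M$. These are the rates of [S].

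**Remark (explicit bounds):** Theorems 5 and 6 of [S] state the bound
$$\Phi(v)=2(2em/v)^v\,2^{-m\varepsilon/2},$$
with $v=D$ and $v=DM$ respectively. Our bounds in Theorems 5 and 6(a) are at most $(2em/v)^v(1-\varepsilon)^{m-v}$, because $\binom Nk\le(eN/k)^k$ and $(em/t)^t$ increases on $(0,m]$. This is below $\Phi(v)$ when $m\ge2v$. When $v\le m<2v$, we have $\Phi(v)>1$. So the explicit bounds of [S] follow in these two cases.

In case (b) we do not recover $\Phi(DM)$, and that bound is false there. We use the following result ([Csikós et al., 2018], proof of Theorem 1): for $s\ge3$ there are $N=(s+3)2^{s-2}$ points of $(0,\infty)^4$ each of whose subsets is cut out by a union of at most $M=2^{s-1}$ boxes $[0,y]$.

Rescale these points into $(0,1)^4$. Replace them by equal disjoint cubes, small enough that each subfamily is still cut out in this way, and let $P$ be uniform on their union. Make $m=N/2$ draws. In the last generation, add the corners of at most $M$ boxes covering exactly the visited cubes. Then $|PF_n|\le M$ and $L'\ge\frac12$ with probability one. But $m/(4M)=(s+3)/16$, so for $\varepsilon=\frac12$ we have $\Phi(4M)\to0$ as $s\to\infty$.

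## 6 Conclusion

We have shown that:

- under regularity, stability and acyclicity, convergence for MOO, MMO and MOMMO follows from the single fact that selection cannot empty an upper set;
- the two conditions left implicit in the convergence proofs of [S] cannot be omitted;
- for Pareto dominance and a law with a density, the same fact and a union bound give the orders of convergence of [S].

We have not revisited the space complexity results of [S]. Our argument draws all its progress from the independent samples, so it does not measure any gain from mutation or crossover.
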